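\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cQ}{\mathcal Q_*}
\DeclareMathOperator{\tr}{tr}

\title[The optimal set for the Hausdorff asymmetry]{The optimal set for a quantitative isoperimetric inequality in $\R^3$ involving the Hausdorff asymmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bove, Croce and Pisante proved that a quantitative isoperimetric ratio $\cQ$ involving the Hausdorff asymmetry has a minimizer among convex bodies of $\R^3$ of fixed volume. We prove that the minimizer is unique up to rigid motions, and we identify it: it is bounded by a band of an unduloid and two tangent cones. We also find the best asymptotic constant near the ball and extend the existence theorem to every dimension $n\ge4$.
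\end{abstract}

\maketitle

\section{Introduction}

Let $B$ be the unit ball of $\R^n$, and let $\cA_n$ be the class of convex bodies of volume $\omega_n=|B|$. By the isoperimetric inequality, the deficit
\[
 \delta(F):=\frac{P(F)-P(B)}{P(B)},\qquad F\in\cA_n,
\]
is nonnegative and vanishes only on balls. Quantitative versions bound it from below in terms of an asymmetry index, such as the Hausdorff asymmetry
\[
 \lambda_*(F):=\inf_{x\in\R^n}d_H(F,B+x).
\]
The planar theory goes back to Bonnesen. In higher dimensions, Fuglede \cite{F} found the least possible order of $\delta$ for a body at small Hausdorff distance $\lambda$ from the ball: it is $\lambda^2/|\log\lambda|$ for $n=3$ and $\lambda^{(n+1)/2}$ for $n\ge4$.

Less is known about optimal sets. In the plane, Alvino, Ferone and Nitsch determined the convex sets of least deficit with given Hausdorff asymmetry \cite{AFN09} and with given Fraenkel asymmetry \cite{AFN11}. For $n=3$, Bove, Croce and Pisante \cite{BCP} introduced the ratio
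\begin{equation}\label{Q3}
 \cQ(F):=\frac{\delta(F)\log\bigl(\delta(F)+1/\delta(F)\bigr)P(F)^3}{\lambda_*(F)^2},
\end{equation}
equal to $+\infty$ on balls, and proved that it attains its minimum on $\cA_3$. They showed that its lower limit at the ball is at least $\frac{64}3\pi^3$, whereas a spheroid has $\cQ<368$. Their argument does not determine the shape or the number of the minimizers.

Our main result, Theorem~\ref{main}, settles both points. The minimizer is unique up to rigid motions, it belongs to an explicit one-parameter family of spindles, and the minimum is less than $224$. Behind it is a sharp inequality in every dimension $n\ge3$: if $\lambda\ge4\sqrt{n-2}-1$, a spindle is the only body of least deficit among those with $\lambda_*\ge\lambda$ (Theorem~\ref{long}).

We also show that spindles give the best constant as $\lambda_*\to0$ (Theorem~\ref{local}). For $n=3$ this replaces $\frac{64}3\pi^3$ by the sharp value $128\pi^3$. For $n\ge4$ it yields a minimizer of
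\begin{equation}\label{Qn}
 \cQ(F):=\frac{\delta(F)\,P(F)^{(n^2-3)/2}}{\lambda_*(F)^{(n+1)/2}},
\end{equation}
again set to $+\infty$ on balls (Theorem~\ref{higher}). As in \eqref{Q3}, the power of the perimeter is the smallest one for which the infimum is positive. We do not identify the minimizers of \eqref{Qn}, and we do not prove that spindles are exactly optimal for $\lambda<4\sqrt{n-2}-1$.

The spindles come from a problem of Favard type. In $\R^3$, Zalgaller \cite{Z} found them as the convex bodies of largest diameter for given volume and surface area. Campi and Gronchi \cite{CG} treated the analogous problem for the mean width. We include a short proof of the diameter result for all $n$, because it also gives a convexity property needed for uniqueness. The main difficulty is that $\lambda_*$ is not a function of the diameter, and Schwarz symmetrization may decrease it. We overcome this by a second variation along linear maps, which shows that an elongated extremal body touches its circumscribed sphere at two antipodal points.

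\section{Main results}

Throughout, $n\ge3$, $m:=n-1$, and $\sigma$ is the uniform probability measure on $S^m$. We write $p(F):=1+\delta(F)$, $R(F)$ for the circumradius, $h_F$ for the support function, and $\bar f:=\int f\,d\sigma$. We set
\[
 \kappa:=\int|\xi_1|\,d\sigma(\xi)=\frac{2\omega_m}{n\omega_n}.
\]
Every $F\in\cA_n$ satisfies
\begin{equation}\label{basic}
 R-1\le\lambda_*\le\max\{R-1,1\},\qquad \kappa R\le\bar h_F\le p^m.
\end{equation}
The first pair holds because $F$ contains its circumcenter. The bound $\kappa R\le\bar h_F$ is Linhart's inequality $V_1\ge2R$ (\cite{L}; see \cite[Theorem 1.4]{BH}). The last bound follows from the Alexandrov--Fenchel inequality \cite{S}: the sequence $v_j=V(F[j],B[n-j])/\omega_n$ is log-concave, with $v_1=\bar h_F$, $v_m=p$ and $v_n=1$.

Our competitor is the double cone $C_L\in\cA_n$ with axis of length $2L$. Its radius is $b=(\kappa L)^{-1/m}$, and
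\begin{equation}\label{cone}
 p(C_L)^m=\kappa L\,(1+b^2/L^2)^{m/2},\qquad \lambda_*(C_L)\ge L-1.
\end{equation}

We now define the spindles. For $a\in(0,1)$ let $\alpha,\beta>0$ be determined by
\[
 \alpha+\beta=1,\qquad \alpha a^m=(m^2-1)\beta.
\]
Put $s_a(r):=\alpha r+\beta r^{1-m}$ on $[a,1]$ and $s_a(r):=s_a(a)$ on $[0,a]$. This function is nondecreasing, with $s_a(1)=1$ and $s_a'(1)>0$. Hence $t_a:=s_a/\sqrt{1-s_a^2}$ is nondecreasing and integrable, and
\[
 Z_a:=\Bigl\{(y,z)\in\R^m\times\R:\ |y|\le1,\ |z|\le\int_{|y|}^1t_a(r)\,dr\Bigr\}
\]
is a convex body. The part $|y|\ge a$ of its boundary is a band of an unduloid, whose principal curvatures add up to $m\alpha$. The rest consists of two cones tangent to the band. The axis has half-length $\ell_a:=\int_0^1t_a$, and
\[
 |Z_a|=2\omega_m\int_0^1r^mt_a\,dr,\qquad
 P(Z_a)=2m\omega_m\int_0^1r^{m-1}\sqrt{1+t_a^2}\,dr.
\]

\begin{proposition}\label{diam}
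For each $\lambda>0$ there is exactly one $a$ such that a dilate $S_\lambda$ of $Z_a$ belongs to $\cA_n$ and has axis of length $2(1+\lambda)$. Moreover:
\begin{enumerate}
\item If $F\in\cA_n$ has diameter at least $2(1+\lambda)$, then $P(F)\ge P(S_\lambda)$. Equality holds only if $F$ is congruent to $S_\lambda$ and has diameter $2(1+\lambda)$.
\item $\log p(S_\lambda)$ is a strictly increasing convex function of $\log(1+\lambda)$, with subgradient $\gamma_a:=2m\omega_m\beta\ell_a/P(Z_a)$.
\end{enumerate}
\end{proposition}

The next two theorems give the sharp lower bounds for large and for small asymmetry.

\begin{theorem}\label{long}
Let $\lambda\ge4\sqrt{n-2}-1$. Then $\lambda_*(S_\lambda)=\lambda$, and every $F\in\cA_n$ with $\lambda_*(F)\ge\lambda$ satisfies $\delta(F)\ge\delta(S_\lambda)$. Equality holds if and only if $F$ is congruent to $S_\lambda$.
\end{theorem}

Set $\vartheta(\lambda):=\lambda^2/|\log\lambda|$ if $n=3$. If $n\ge4$, set $\vartheta(\lambda):=c_n\lambda^{(n+1)/2}$, where
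\[
 c_n:=\frac{2m\kappa\,A_m^{m/2}}{(m+2)(m^2-1)},\qquad A_m:=\frac{2(m+1)(m-2)}{m(m-1)}.
\]

\begin{theorem}\label{local}
If $F_j\in\cA_n$ and $0<\lambda_*(F_j)\to0$, then
\[
 \liminf_{j\to\infty}\frac{\delta(F_j)}{\vartheta(\lambda_*(F_j))}\ge1,
\]
and the quotient tends to $1$ along $S_\lambda$ as $\lambda\to0$. In particular, for $n=3$ we have $\liminf\cQ(F_j)\ge128\pi^3$, and this constant is optimal.
\end{theorem}

For $n=3$ we also need a bound on an explicit range of deficits. We write
\[
 \Lambda(t):=\log(t+1/t),\qquad q:=\frac{\cQ}{(4\pi)^3}=\frac{\delta\Lambda(\delta)p^3}{\lambda_*^2}.
\]
The function $t\Lambda(t)$ is strictly increasing. Indeed, with $T=(1-t^2)/(1+t^2)$, its derivative is $\Lambda-T$, and $\Lambda=\log2-\frac12\log(1-T^2)\ge\log2+T^2/2>T$.

\begin{proposition}\label{small}
If $F\in\cA_3$ and $\delta(F)\le0.15$, then $q(F)>0.113$.
\end{proposition}

These four statements are proved in Sections~\ref{sec3} and~\ref{sec4}. We now deduce the main theorem.

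\begin{theorem}\label{main}
Let $n=3$. The function $\lambda\mapsto\cQ(S_\lambda)$ has exactly one minimum point $\lambda_0$. It satisfies $3<\lambda_0<7$ and $\cQ(S_{\lambda_0})<224$. For every $F\in\cA_3$,
\[
 \cQ(F)\ge\cQ(S_{\lambda_0}),
\]
with equality if and only if $F$ is congruent to $S_{\lambda_0}$.
\end{theorem}

\begin{proof}
Here $\kappa=1/2$. By \eqref{cone}, $p(C_7)^2=\frac72+\frac1{49}$ and $\lambda_*(C_7)\ge6$. This gives $q(C_7)<0.11285$ and $\cQ(C_7)<224$. It is therefore enough to consider bodies $F$ with $q(F)\le0.113$.

By Proposition~\ref{small}, such a body has $\delta>0.15$. By \eqref{basic}, $\lambda_*\le2p^2-1$, and so
\[
 q\ge g(p)\Lambda(\delta),\qquad g(p):=\frac{(p-1)p^3}{(2p^2-1)^2}.
\]
The function $g$ increases, since $g'$ has the sign of $2p^2-4p+3$. The function $\Lambda$ decreases on $(0,1]$ and increases on $[1,\infty)$. We obtain the following bounds:
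\[
\begin{array}{c|l}
 \text{range of }\delta&\text{lower bound for }q\\ \hline
 {[0.15,\,0.25]}&g(1.15)\log4.25>0.121\\
 {[0.25,\,0.4]}&g(1.25)\log2.9>0.115\\
 {[0.4,\,0.5]}&g(1.4)\log2.5>0.117\\
 {[1,\infty)}&\frac8{49}\log2>0.1131
\end{array}
\]
Hence $1/2<\delta(F)<1$. It follows that $\lambda_*<7$, and that
\[
 \lambda_*^2\ge\frac{\frac12(\frac32)^3\log2}{0.113}>9.
\]
Theorem~\ref{long} thus applies with $\lambda=\lambda_*(F)\in(3,7)$. It gives $q(F)\ge q(S_\lambda)$, with equality only if $F$ is congruent to $S_\lambda$.

It remains to prove that the continuous function $\lambda\mapsto q(S_\lambda)$ has only one minimum point in $[3,7]$. By the above, all its minimum points lie in the interval where $1/2<\delta(S_\lambda)<1$. With $\tau=\log(1+\lambda)$,
\[
 \log q(S_\lambda)=\Psi\bigl(\log p(S_\lambda)\bigr)-2\log(e^\tau-1),
 \qquad \Psi(\log p):=\log\bigl(\delta\Lambda(\delta)p^3\bigr).
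\]
The term $-2\log(e^\tau-1)$ is strictly convex and $\Psi$ is increasing. By Proposition~\ref{diam}(2), it suffices to show that $\Psi$ is convex for $1/2\le\delta\le1$.

Put $T=(1-\delta^2)/(1+\delta^2)\in[0,0.6]$ and $x=T/\Lambda(\delta)$. Then $\Psi'=3+(1+1/\delta)(1-x)$, and
\[
 \delta^2\frac{d\Psi'}{d\delta}=(1+\delta)\Bigl(\frac{1-T^2}{\Lambda}-x^2\Bigr)-1+x.
\]
We have $(1-T^2)/\Lambda\ge0.64/\log2.5>0.69$. Also $0\le x\le2/3$, because $\Lambda-\frac32T$ decreases in $T\in[0,0.6]$ and is positive at $T=0.6$. The right-hand side is therefore at least $0.035+x(1-\frac32x)>0$.
\end{proof}

\begin{theorem}\label{higher}
For every $n\ge4$, the functional \eqref{Qn} attains its minimum on $\cA_n$.
\end{theorem}

\begin{proof}
The functional is a constant multiple of
\[
 \tilde q:=\Bigl(1-\frac1p\Bigr)\Bigl(\frac{p^m}{\kappa\lambda_*}\Bigr)^{(n+1)/2}.
\]
By \eqref{basic}, $\liminf\tilde q\ge1$ as $\lambda_*\to\infty$. By \eqref{cone}, $\tilde q(C_L)\le1-(\kappa L)^{-1/m}+O(1/L)<1$ for large $L$.

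By Theorem~\ref{local}, the lower limit of $\tilde q$ as $\lambda_*\to0$ is
\[
 \frac{2m}{(m+2)(m^2-1)}\Bigl(\frac{A_m}\kappa\Bigr)^{m/2}.
\]
For $m\ge4$ this exceeds $1$, since $A_m\ge5/3$ and $\kappa\le3/8$. For $m=3$ we have $\kappa=4/(3\pi)$, and it equals $\frac3{20}\pi^{3/2}>0.8$, whereas \eqref{cone} gives $\tilde q(C_{6\pi})<0.6$.

In all cases $\lambda_*$ stays away from $0$ and $\infty$ along a minimizing sequence. Blaschke's selection theorem and the continuity of volume, perimeter and $\lambda_*$ give a minimizer.
\end{proof}

\section{Proof of the lower bound for elongated bodies}\label{sec3}

We begin with the diameter problem, which we solve by a calibration. Let
\[
 \chi(t):=m^2t^{m-1}-(m^2-1)t^m\quad(0\le t\le1),\qquad \chi(t):=1\quad(t\ge1).
\]
On $[0,1]$ the function $\chi-1$ has integral zero and changes sign once, from negative to positive. Consequently
\begin{equation}\label{chi}
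 \int_0^a\bigl(\chi(r/a)-1\bigr)v(r)\,dr\ge0\qquad\text{for every nondecreasing }v.
\end{equation}

\begin{lemma}\label{cal}
Let $W_a:=\int_0^1r^{m-1}\sqrt{1-s_a^2}\,dr$. Every convex body $K$ of diameter at least $2L$ satisfies
\begin{equation}\label{calib}
 \frac{P(K)}{2m\omega_m}\ge\min_{b>0}\Bigl(W_ab^m+\frac{\alpha|K|}{2\omega_mb}+\beta Lb^{m-1}\Bigr).
\end{equation}
If $|K|=|Z_a|$ and $L=\ell_a$, the right-hand side equals $P(Z_a)/(2m\omega_m)$, and equality forces $K$ to be congruent to $Z_a$ and to have diameter $2L$.
\end{lemma}

\begin{proof}
Apply Schwarz symmetrization about a diameter, and then Steiner symmetrization in the direction of this axis. The volume and the length of the axis are preserved, and the perimeter does not increase. We obtain a body $K'=\{|y|\le b,\ |z|\le f(|y|)\}$, with $f$ concave and nonincreasing.

Suppose first that $b=1$. We use
\[
 \sqrt{1+f'^2}\ge\sqrt{1-s_a^2}+s_a|f'|,\qquad r^{m-1}s_a(r)=\alpha r^m+\beta\chi(r/a),
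\]
together with \eqref{chi} for $v=|f'|$. They give
\begin{align*}
 \frac{P(K')}{2m\omega_m}&=\int_0^1r^{m-1}\sqrt{1+f'^2}\,dr+f(1)\\
 &\ge W_a+\int_0^1(\alpha r^m+\beta)|f'|\,dr+(\alpha+\beta)f(1)
 =W_a+\frac{\alpha|K|}{2\omega_m}+\beta f(0).
\end{align*}
Since $f(0)\ge L$, scaling gives \eqref{calib}. For $K'=Z_a$ the displayed inequality is an equality.

Next, integration by parts yields
\[
 mW_a=\int_a^1r^mt_as_a'\,dr=\int_0^1\bigl(\alpha r^m-(m-1)\beta\bigr)t_a\,dr.
\]
In the last step we used that $t_a$ is constant on $[0,a]$, where $\alpha r^m-(m-1)\beta$ has integral zero. Thus, if $|K|=|Z_a|$ and $L=\ell_a$, the expression in \eqref{calib} is stationary at $b=1$. As it is strictly convex in $\log b$, this is its only minimum point.

Equality then forces $b=1$, $|f'|=t_a$ a.e.\ and $f(0)=\ell_a$, so that $K'=Z_a$. Recall that Steiner symmetrization strictly decreases the perimeter of a convex body, unless the body is symmetric about a parallel hyperplane. A preliminary Steiner symmetrization in a direction orthogonal to the axis does not change $K'$. So $K$ has a hyperplane of symmetry normal to each such direction, and all these hyperplanes contain its barycenter. Hence $K$ is a body of revolution. The last Steiner symmetrization is then a translation, and $K$ is congruent to $Z_a$.
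\end{proof}

\begin{proof}[Proof of Proposition~\ref{diam}]
The normalized half-length $\ell_a(\omega_n/|Z_a|)^{1/n}$ is continuous in $a$. It tends to $1$ as $a\to0$, since $s_a(r)$ decreases to $r$. It tends to $\infty$ as $a\to1$, since $\ell_a\to\infty$ and $|Z_a|\le2\omega_m\ell_a$. It is injective, by the equality case of Lemma~\ref{cal}, because different $Z_a$ are not similar. So $S_\lambda$ is well defined. The lemma also gives (1) and the strict monotonicity in (2).

Now take $|K|=\omega_n$. The logarithm of the expression in \eqref{calib} is jointly convex in $(\log b,\log L)$, so its minimum over $b$ is convex in $\log L$. Up to a fixed additive constant, this convex function lies below $\log p(S_{L-1})$. It touches it, with slope $\gamma_a$, when $S_{L-1}$ is a dilate of $Z_a$. Taking the supremum over $a$ proves (2).
\end{proof}

We now pass from the diameter to the circumradius.

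\begin{lemma}\label{two}
Let $R_0\ge4\sqrt{n-2}$, and let $K$ minimize the perimeter in $\{F\in\cA_n:R(F)\ge R_0\}$. Then $K$ has diameter $2R(K)$.
\end{lemma}

\begin{proof}
Put the circumcenter at the origin and write $R=R(K)$. There are affinely independent unit vectors $\xi_1,\dots,\xi_J$ with $R\xi_i\in K$, and weights $c_i>0$, such that $\sum c_i=1$ and $\sum c_i\xi_i=0$. We assume $J\ge3$ and derive a contradiction. Denoting by $\mathbf n$ the outer normal, set
\[
 \Sigma:=\sum_ic_i\,\xi_i\otimes\xi_i,\qquad N:=\frac1{P(K)}\int_{\partial K}\mathbf n\otimes\mathbf n\,d\mathcal H^m.
\]
Both matrices have trace $1$. If $Q$ is positive definite and $\det Q=1$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{aff}
 P(Q^{1/2}K)^2=\Bigl(\int_{\partial K}|Q^{-1/2}\mathbf n|\,d\mathcal H^m\Bigr)^2\le P(K)^2\tr(NQ^{-1}).
\end{equation}

\emph{Step 1: the contact points are close to an axis.}
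We have $\kappa=1/2$ for $n=3$ and $\kappa\ge\sqrt{2/(\pi n)}$ in general, so $\kappa R_0\ge2$. The radius $b$ of $C_{R_0}$ thus satisfies $b^2\le4^{-1/m}\le1-1/m$, whence $mb^2/(2R_0^2)\le1/32$. Comparing $K$ with $C_{R_0}$ and using \eqref{basic} and \eqref{cone}, we get
\begin{equation}\label{thin}
 \bar h_K\le p(K)^m\le e^{1/32}\kappa R.
\end{equation}
The mean of the support function of a triangle is $\kappa/4$ times the sum of its side lengths. Hence every triangle with vertices among the $\xi_i$ has perimeter at most $4e^{1/32}<4.13$.

Let $d=|\xi_1-\xi_2|=2\cos\theta$ be the largest of the mutual distances. Since $\sum c_j|\xi_1-\xi_j|^2=2$, we may take $0\le\theta\le\pi/4$. For a given $j$, write $d_1=|\xi_j-\xi_1|$ and $d_2=|\xi_j-\xi_2|$.

Some $j$ satisfies $\xi_j\cdot(\xi_1+\xi_2)\le0$. For this index, $d_1^2+d_2^2\ge4$ and $d_1,d_2\le d$, so $d_1+d_2\ge2\cos\theta+2\sin\theta$. Therefore $2\cos\theta+\sin\theta<2.065$. The left side is concave and exceeds $2.07$ at $\theta=0.08$ and at $\theta=\pi/4$. Hence $\theta<0.08$ and $d>1.9936$.

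Now take any $j\ge3$, and let $\phi$ be the angle of the triangle $\xi_1\xi_j\xi_2$ at $\xi_j$. Its vertices lie on a circle of radius at most $1$, so $\sin\phi\ge\cos\theta$ and $|\cos\phi|<0.08$. Thus
\[
 1.84\,d_1d_2\le2d_1d_2(1+\cos\phi)=(d_1+d_2)^2-d^2<4.13\,(4.13-2d)<0.591.
\]
Together with $d_1+d_2>1.99$, this gives $\min\{d_1,d_2\}<0.18$. Also $|\xi_1+\xi_2|=2\sin\theta<0.16$. For suitable signs, the vectors $\zeta_i=\pm\xi_i$ therefore have mutual distances less than $0.52$, and so $\zeta_i\cdot\zeta_j>0.86$.

The positive matrix $(c_i\,\zeta_i\cdot\zeta_j)$ has the same nonzero eigenvalues as $\Sigma$. By the Perron--Frobenius theorem, the largest eigenvalue of $\Sigma$ has a unit eigenvector $e$ which is a positive combination of the $\zeta_i$. Hence
\begin{equation}\label{axis}
 |e\cdot\xi_i|>0.86\qquad\text{for every }i.
\end{equation}

\emph{Step 2: $N$ has a small eigenvalue.}
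Let $v=(\xi_1-\xi_2)/d$. Stretch $K$ by a factor $t$ along $v$ and by $t^{-1/m}$ on $v^\perp$. The new circumradius is at least $tR\cos\theta$, so \eqref{basic} and \eqref{aff} give
\[
 (\kappa tR\cos\theta)^{2/m}\le p(K)^2\bigl(t^{-2}Nv\cdot v+t^{2/m}(1-Nv\cdot v)\bigr).
\]
Let $t\to\infty$ and use \eqref{thin}. The least eigenvalue $\eta$ of $N$ then satisfies
\begin{equation}\label{eta}
 \eta\le1-(e^{-1/32}\cos\theta)^{2/m}<0.07/m.
\end{equation}

\emph{Step 3: the optimality conditions.}
Let $Y$ be the linear span of the $\xi_i$, which is also their affine hull. For $Q$ near $I$ there is a unique $z\in Y$ such that $Q(\xi_i-z)\cdot(\xi_i-z)$ does not depend on $i$. Call this value $G(Q)$. The point $z$ depends smoothly on $Q$ and vanishes at $Q=I$, so it lies in the convex hull of the $\xi_i$. Thus $G(Q)$ is the squared circumradius of the points $Q^{1/2}\xi_i$. Averaging with the weights $c_i$ gives $G(Q)=\tr(\Sigma Q)+Qz\cdot z$.

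For $M$ symmetric and traceless, it follows that
\[
 G(e^M)=1+\tr(\Sigma M)+\tfrac12\tr(\Sigma M^2)+|w_M|^2+O(|M|^3),
\]
where $w_M\in Y$ is the vector for which $M\xi_i\cdot\xi_i-2w_M\cdot\xi_i$ is independent of $i$.

By \eqref{aff} and the minimality of $K$, the point $M=0$ is a local minimum of $\tr(Ne^{-M})$ under the constraint $G(e^M)\ge1$. The gradient $\Sigma-I/n$ of the constraint is nonzero, by \eqref{axis}. The first and second order conditions provide $\gamma\ge0$ such that
\begin{gather}
 N+\gamma\Sigma=\frac{1+\gamma}n\,I,\label{first}\\
 \tr(NM^2)\ge\gamma\bigl(\tr(\Sigma M^2)+2|w_M|^2\bigr)\quad\text{if }\tr M=\tr(\Sigma M)=0.\label{second}
\end{gather}
By \eqref{first}, $Ne=\eta e$. Since $\Sigma e\cdot e\le1$, we get $\gamma\ge(1-n\eta)/m>0.89/m$.

For a unit vector $e'\perp e$, take $M=e\otimes e'+e'\otimes e$ in \eqref{second}. Here $M^2=e\otimes e+e'\otimes e'$. Using \eqref{first}, we find $2\gamma|w_M|^2\le2\eta-2\gamma\,\Sigma e'\cdot e'\le2\eta$. Hence, by \eqref{eta},
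\begin{equation}\label{wsmall}
 |w_M|^2<0.08\qquad\text{for every choice of }e'.
\end{equation}

\emph{Step 4: a shear violating \eqref{wsmall}.}
Since $J\ge3$, after replacing $e$ by $-e$ if necessary, two distinct vectors $x,y$ among the $\xi_i$ satisfy $x\cdot e,\ y\cdot e>0.86$. Put $u=(x+y)/2$, and choose $e'$ so that
\[
 \omega:=\frac{x-y}{|x-y|}=\cos\psi\,e'+\sin\psi\,e,\qquad\cos\psi\ge0.
\]
We have $u\perp\omega$, $|u|\le1$ and $u\cdot e>0.86$. Hence $\cos\psi>0.86$ and $u\cdot e'=-(u\cdot e)\tan\psi$. By the definition of $w_M$,
\[
 w_M\cdot\omega=Mu\cdot\omega=(u\cdot e)\,\frac{2\cos^2\psi-1}{\cos\psi}>0.4.
\]
This contradicts \eqref{wsmall}. So $J=2$ and $\xi_2=-\xi_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{long}]
Let $R_0=1+\lambda$. By \eqref{basic} and Blaschke's theorem, the problem in Lemma~\ref{two} has a minimizer $K$. Its diameter is $2R(K)\ge2R_0$, and $P(K)\le P(S_\lambda)$ because $S_\lambda$ is admissible. By Proposition~\ref{diam}(1), $K$ is congruent to $S_\lambda$ and $R(K)=R_0$. Since $\lambda>1$, \eqref{basic} shows that $\lambda_*(S_\lambda)=\lambda$, and that $\lambda_*(F)\ge\lambda$ is equivalent to $R(F)\ge R_0$.
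\end{proof}

\section{Proof of the lower bounds near the ball}\label{sec4}

Norms and the scalar product $\langle\cdot,\cdot\rangle$ refer to $\sigma$. We use the quadratic form
\[
 \cE(f):=\|\nabla f\|_2^2-m\|f-\bar f\|_2^2,
\]
which is nonnegative by the Poincar\'e inequality on $S^m$. We call a signed measure $\nu$ on $S^m$ \emph{balanced} if its total variation is at most $1$ and $\int\xi\,d\nu(\xi)=0$. By the Hahn--Banach theorem, every continuous $f$ satisfies
\begin{equation}\label{dual}
 \min_{x\in\R^n}\max_{\xi\in S^m}|f(\xi)-x\cdot\xi|=\max_{\nu\text{ balanced}}\int f\,d\nu.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{local}]
\emph{Step 1: the spindles.}
Let $a\to0$ and put $t_0(r)=r/\sqrt{1-r^2}$. On $[a,1]$ we have $s_a-r=\beta(r^{1-m}-r)=O(a)(1-r)$. Hence, uniformly,
\[
 t_a-t_0=\begin{cases}
 \dfrac{m^2}{m^2-1}\,a-r+O(a^3)&\text{on }[0,a],\\[8pt]
 (1+O(a))\,\beta\,\dfrac{r^{1-m}-r}{(1-r^2)^{3/2}}&\text{on }[a,1).
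 \end{cases}
\]
Integration gives $|Z_a|=\omega_n+O(a^m)$. It also gives $\ell_a-1\sim a^2/A_m$ if $m\ge3$, and $\ell_a-1\sim\frac13a^2|\log a|$ if $m=2$. In both cases $\lambda\sim\ell_a-1$.

Moreover $\gamma_a\sim m\kappa a^m/(m^2-1)$. This is asymptotic to $2\lambda/|\log\lambda|$ if $m=2$, and to $m\kappa(A_m\lambda)^{m/2}/(m^2-1)$ if $m\ge3$. Integrating by means of Proposition~\ref{diam}(2), we obtain $\delta(S_\lambda)\sim\vartheta(\lambda)$. Since $\lambda_*(S_\lambda)\ge\lambda$ and $S_\lambda\to B$, only the lower bound remains to be proved.

\emph{Step 2: linearization.}
We drop the index $j$ and write $\lambda=\lambda_*(F)$. We may assume that $\delta=O(\vartheta(\lambda))$. Put the barycenter at the origin, and let $1+u$ be the radial function. The barycenter lies within $O(\lambda)$ of the center of an optimal ball, so $\|u\|_\infty=O(\lambda)$.

In this situation Fuglede \cite{F} proved that $\|\nabla u\|_\infty=O(\sqrt\lambda)$ and $\|u\|_{H^1}^2=O(\delta)$. The Taylor expansions of volume and perimeter then give $\bar u=O(\delta)$ and $2\delta=\|\nabla u\|_2^2-m\|u\|_2^2+o(\delta)$. For $f:=u/(1+u)$ we deduce
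\begin{equation}\label{lin}
 \cE(f)=(2+o(1))\,\delta,\qquad\|f\|_{H^1}=O(\sqrt\delta)=o(\lambda).
\end{equation}
If $x=O(\lambda)$, the boundary point $(1+u(\xi))\xi$ is at distance $1+f(\xi)-x\cdot\xi+O(\lambda^2)$ from $x$. By \eqref{dual}, there is thus a balanced measure $\nu=\nu_+-\nu_-$ with
\begin{equation}\label{nu}
 \int f\,d\nu\ge\lambda-O(\lambda^2).
\end{equation}

\emph{Step 3: two test functions.}
Let $f_\xi(\theta)$ be the mean of $f$ over the geodesic sphere of center $\xi$ and radius $\theta$. By \eqref{lin} and the trace inequality, $f_\xi(1)=o(\lambda)$ uniformly in $\xi$.

The function $1-f$ is the support function of the polar body. Hence $f''\le c:=1+O(\lambda)$ along great circles, in the sense of distributions. Since $f_\xi$ extends to an even function, $v:=c\,\theta-f_\xi'$ is nonnegative and nondecreasing for $\theta>0$.

Choose $a^2=A_m\lambda$ if $m\ge3$, and $a^2=\lambda/|\log\lambda|$ if $m=2$. Put $a_-=a\sqrt{(m-1)/(m+1)}$ and
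\[
 \chi_+(\theta):=\chi(\theta/a),\qquad\chi_-(\theta):=\min\{(\theta/a_-)^m,1\}.
\]
A direct computation gives
\[
 \int_0^1\theta(\chi_+-1)\,d\theta=\int_0^1\theta(1-\chi_-)\,d\theta
 =\frac{m(m-1)a^2}{2(m+1)(m+2)}=:\varepsilon.
\]
Let $\varphi_\xi^\pm$ be the function of the distance $\theta$ from $\xi$ which equals $\int_\theta^1\chi_\pm(t)(\sin t)^{1-m}dt$ for $\theta\le1$ and vanishes for $\theta\ge1$. With $\varrho:=|S^{m-1}|/|S^m|=m\kappa/2$, we have $\langle\nabla f,\nabla\varphi_\xi^\pm\rangle=-\varrho\int_0^1f_\xi'\chi_\pm\,d\theta$. Therefore
\[
 f(\xi)-f_\xi(1)=\varrho^{-1}\langle\nabla f,\nabla\varphi^\pm_\xi\rangle+\int_0^1(v-c\,\theta)(1-\chi_\pm)\,d\theta.
\]
Now $\int v(1-\chi_+)\le0$ by \eqref{chi}, while $\int v(1-\chi_-)\ge0$. It follows that
\[
 \pm f(\xi)\le\pm\varrho^{-1}\langle\nabla f,\nabla\varphi_\xi^\pm\rangle+\varepsilon+o(\lambda).
\]
Setting $\Phi:=\int\varphi_\xi^+d\nu_+(\xi)-\int\varphi_\xi^-d\nu_-(\xi)$, we obtain from \eqref{nu}
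\begin{equation}\label{test}
 \lambda-\varepsilon-o(\lambda)\le\varrho^{-1}\langle\nabla f,\nabla\Phi\rangle.
\end{equation}

\emph{Step 4: the energy of $\Phi$.}
Let $D:=|\log a|$ if $m=2$, and $D:=\frac{2m(m-1)^2}{m^2-4}\,a^{2-m}$ if $m\ge3$. Then
\[
 \|\nabla\varphi^\pm_\xi\|_2^2=\varrho\int_0^1\chi_\pm^2(\sin\theta)^{1-m}d\theta\le(1+o(1))\varrho D.
\]
For $m=2$, and for the plus sign, the integral is asymptotic to $D$. For $m\ge3$ and the minus sign, it is asymptotic to $\frac{2m}{m^2-4}a_-^{2-m}$, and $(a/a_-)^{m-2}<3<(m-1)^2$.

We also have the pointwise bounds
\[
 |\nabla\varphi_\xi^\pm|\le C\theta^{1-m},\qquad0\le\varphi_\xi^\pm\le C\max\{\theta,a\}^{3/2-m}.
\]
They have three consequences.
\begin{enumerate}
\item[(a)] $\|\Phi\|_2^2=o(D)$.
\item[(b)] $|\langle\nabla\varphi_\xi^\pm,\nabla\varphi_{\xi'}^\pm\rangle|\le C_r$ whenever the distance of $\xi$ and $\xi'$ is at least $r>0$.
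\item[(c)] $\langle\nabla\varphi_\xi^+,\nabla\varphi_{\xi'}^-\rangle\ge-C$ for all $\xi,\xi'$. Indeed, $\chi_-$ is nondecreasing, so $-\Delta\varphi_{\xi'}^-$ is a nonnegative function minus a fixed uniform measure on a geodesic sphere of radius $1$. The integral of $\varphi_\xi^+$ over such a sphere is uniformly bounded.
\end{enumerate}
Since $\nu$ is balanced, each of $\nu_\pm$ gives mass at most $1/(1+\cos r)$ to any cap of radius $r<\pi/2$. We expand $\|\nabla\Phi\|_2^2$, use (b) and (c), and let $r\to0$ after $\lambda\to0$. This gives
\[
 \|\nabla\Phi\|_2^2\le\bigl(\tfrac12+o(1)\bigr)\varrho D.
\]

By (a) and $\delta D=O(\lambda^2)$, we have $\|f\|_2\|\Phi\|_2=o(\lambda)$. The Cauchy--Schwarz inequality for $\cE$ thus yields
\[
 \langle\nabla f,\nabla\Phi\rangle\le\cE(f)^{1/2}\|\nabla\Phi\|_2+o(\lambda).
\]
With \eqref{lin} and \eqref{test}, we conclude that
\[
 \delta\ge(1-o(1))\,\varrho\,(\lambda-\varepsilon)^2/D.
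\]
For $m=2$ we have $\varrho=1/2$, $\varepsilon=o(\lambda)$ and $D\sim\frac12|\log\lambda|$. For $m\ge3$ we have $\lambda-\varepsilon=4\lambda/(m+2)$. In both cases the right-hand side is $(1-o(1))\vartheta(\lambda)$.

The statement about $\cQ$ follows from $\vartheta(\lambda)\Lambda(\vartheta(\lambda))\sim2\lambda^2$ for $n=3$.
\end{proof}

From now on $n=3$. To get explicit constants we expand the support function in spherical harmonics and use the Alexandrov--Fenchel inequality, an approach found in Groemer and Schneider \cite{GS}. The next lemma shows that, after smoothing by the heat semigroup $\mathcal T_s:=e^{s\Delta/2}$, the worst balanced measure is an antipodal pair.

\begin{lemma}\label{heat}
For every balanced $\nu$, every $f\in H^1(S^2)$ and every $s>0$,
\[
 \Bigl(\int(\mathcal T_sf-\bar f)\,d\nu\Bigr)^2\le\cE(f)\,U(s),\qquad
 U(s):=\sum_{l=2,4,\dots}\frac{2l+1}{l(l+1)-2}\,e^{-sl(l+1)}.
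\]
Moreover $U(0.1)<0.76$ and $U(s)\le\frac54+\frac12\log\bigl(1+\frac1{9s}\bigr)$.
\end{lemma}

\begin{proof}
Let $P_l$ be the Legendre polynomials, and put
\[
 b_l:=(2l+1)\iint P_l(\xi\cdot\xi')\,d\nu\,d\nu\ge0.
\]
Note that $b_1=0$. By the Cauchy--Schwarz inequality, the left-hand side is at most
\[
 \cE(f)\sum_{l\ge2}\frac{b_l\,e^{-sl(l+1)}}{l(l+1)-2}.
\]

The kernel $H_t(z)=\sum_l(2l+1)e^{-tl(l+1)}P_l(z)$ is convex on $[-1,1]$. Indeed, the Gegenbauer identity $P_l''=3C_{l-2}^{5/2}$ shows that $H_t''$ is a positive multiple of the heat kernel of $S^6$. Choose $c$ so that $\widetilde H(z):=H_t(z)-1-cz$ has the same value at $z=\pm1$. This value is
\[
 M_t:=\sum_{l=2,4,\dots}(2l+1)e^{-tl(l+1)}.
\]
By convexity, $\widetilde H\le M_t$, and the mean of $\widetilde H$ on $[-1,1]$ is at most $(M_t+\min\widetilde H)/2$. This mean is zero, so $|\widetilde H|\le M_t$. Therefore
\[
 \sum_{l\ge2}b_le^{-tl(l+1)}=\iint\widetilde H(\xi\cdot\xi')\,d\nu\,d\nu\le M_t.
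\]
Multiplying by $e^{2t}$ and integrating over $t>s$ proves the inequality.

The bound on $U(0.1)$ is a direct evaluation. For $l=4,6,\dots$, the intervals with midpoint $l(l+1)-2$ and length $2(2l+1)$ tile $[9,\infty)$. By the convexity of $e^{-sx}/x$,
\[
 U(s)\le\frac54+\frac12\int_9^\infty\frac{e^{-sx}}x\,dx.
\]
It remains to use $e^{-sx}\le1/(1+sx)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{small}]
We may assume that $F$ is not a ball. Write $h=h_F$, $\lambda=\lambda_*(F)$ and $X^2=\delta p^3$, so that $q=\Lambda(\delta)X^2/\lambda^2$. The classical formula $p=\int(h^2-\frac12|\nabla h|^2)\,d\sigma$ reads $p=\bar h^2-\frac12\cE(h)$. Together with \eqref{basic}, it gives
\[
 1\le\bar h\le p^2,\qquad\cE(h)\le2(p^4-p)\le6X^2.
\]
Furthermore $\mathcal T_sh\ge e^{-s}h$, because $h$ is a supremum of linear functions and $\mathcal T_s$ preserves order.

\emph{Case $\lambda>1$.}
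Here $R(F)=1+\lambda$. With the circumcenter at the origin, there is a balanced probability measure supported in $\{h=1+\lambda\}$. We apply Lemma~\ref{heat} with $s=0.1$, and note that $p^2-1\le X$ for $\delta\le0.15$. This gives
\[
 0.8\lambda\le e^{-0.1}(1+\lambda)-1\le p^2-1+\sqrt{4.56}\,X\le3.2X.
\]
Hence $q\ge\Lambda(0.15)/16>0.119$.

\emph{Case $\lambda\le1$.}
Suppose that $q\le0.113$. Then $\delta\Lambda(\delta)\le0.113\lambda^2$. This implies in turn $\delta<0.04$, $\Lambda(\delta)>3.2$ and $\delta<\lambda^2/28$. In particular,
\begin{equation}\label{Lam}
 \Lambda(\delta)>3.33+2|\log\lambda|.
\end{equation}
Translate $F$ so that $\|h-1\|_\infty=\lambda$. By \eqref{dual}, there is a balanced $\nu$ with $\int(h-1)\,d\nu=\lambda$. Since $h^2+|\nabla h|^2\le(1+\lambda)^2$ and $h\ge1-\lambda$, we have $|\nabla h|\le2\sqrt\lambda$.

The distance $\theta$ from a point $\xi$ satisfies $\Delta\theta^2\le4$, so $\mathcal T_s(\theta^2)(\xi)\le2s$. For $s=\lambda/200$ we get $\mathcal T_sh-h\le2\sqrt\lambda\sqrt{2s}=\lambda/5$. On the other hand, $h-\mathcal T_sh\le sh\le\lambda/100$ and $0\le\bar h-1\le p^2-1<\lambda/10$. Thus
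\[
 |(h-1)-(\mathcal T_sh-\bar h)|\le\lambda/5\qquad\text{on }S^2.
\]
Integrating against $\nu$ and applying Lemma~\ref{heat}, we find
\[
 0.64\lambda^2\le6X^2U(s),\qquad U(s)\le\tfrac54+\tfrac12\log(24/\lambda)\le2.84+\tfrac12|\log\lambda|.
\]
By \eqref{Lam}, $\Lambda(\delta)\ge1.17\,U(s)$. Therefore $q\ge0.64\cdot1.17/6>0.124$, a contradiction.
\end{proof}

\end{document}
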